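# The Exact Approximation Ratios of Two Greedy Facility Location Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case performance of the greedy algorithm of Jain, Mahdian and Saberi for metric uncapacitated facility location. Its approximation ratio is $1+2a\approx1.60016$, where $a$ is the root of $2a+\ln a+\int_a^{ea}e^{-v}\,dv/v=0$. More generally, for each facility factor between 1 and this ratio, we give the optimal connection factor by a single explicit equation. We then consider the algorithm of Mahdian, Ye and Zhang, which adds cost scaling by a fixed parameter $\delta$. We find its exact ratio for every $\delta\in[1,1.54]$ and show that the best ratio over all fixed $\delta\ge1$, about $1.5164$, is attained in this interval. This supplies the tight examples whose existence those authors left open.

Keywords: approximation algorithms, facility location, greedy method, factor-revealing LP, tight examples

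## 1 Introduction

An instance of the metric uncapacitated facility location problem (UFLP) consists of facilities and cities in a metric space, with an opening cost for each facility. One opens some facilities and pays their opening costs, plus the distance from every city to its nearest open facility.

The greedy algorithm of Jain, Mahdian and Saberi [7, 6], called the JMS algorithm, has ratio at most 1.61. Mahdian, Ye and Zhang [9] combined it with cost scaling and greedy augmentation [3, 4] and obtained 1.52. The later ratios 1.5 [2] and 1.488 [8] use the JMS algorithm together with its analysis in [9]. Recently the hardness threshold $1.463\ldots$ of Guha and Khuller [4] was reached by rounding fractional solutions [10, 5].

The greedy algorithms themselves are less completely understood. Their guarantees come from an infinite sequence of factor-revealing linear programs. The supremum of these programs has been bounded from above by choosing multipliers, and from below by solving members of the sequence on a computer. For the JMS algorithm the programs are known to be tight [6]. For the scaled algorithm, tightness was left open in [9], and the best lower bound we know of is 1.494, due to Byrka and Aardal [1].

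We ask what function these programs compute. Given the factor allowed on the facility cost, what exactly is the factor of the JMS algorithm on the connection cost, and which instances force it? We answer this for all facility factors up to the point where the two factors coincide. The extremal solutions are simple enough to be turned into instances on which the scaling phase also performs as badly as its analysis allows. Table 1 summarizes the outcome. These results settle the performance of the two algorithms; they do not improve the best ratio for UFLP.

| quantity | earlier lower bound | earlier upper bound | exact value, rounded |
|---|---|---|---|
| ratio of JMS | 1.598 [6] | 1.61 [7, 6] | 1.60016 |
| connection factor of JMS at facility factor 1.11 | 1.774 [9] | 1.7764 [9] | 1.7755 |
| ratio with the best fixed scaling | 1.494 [1] | 1.52 [9] | 1.5164 |

Table 1: Bounds for the greedy algorithms

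Our upper bound builds on the appendix of [9]. From there we take the division of the cities into consecutive ranges, the monotone auxiliary variable $s$, and the closing summation by parts. We replace a fixed cut-off in that proof by a moving one and adjust the multipliers accordingly, which removes all loss. We also give the matching primal solutions and the instances that realize them.

Section 2 recalls the algorithms. Section 3 describes the trade-off curve and proves the upper bound. Section 4 constructs the tight instances, and Section 5 treats cost scaling. Section 6 lists what remains open. The numerical evaluations used in Section 5 are collected in the Appendix.

## 2 Preliminaries

We write $f_i$ for the opening cost of facility $i$, $c_{ij}$ for its distance to city $j$, and $x^+=\max(x,0)$. The *ratio* of an algorithm is the supremum, over all instances, of its cost divided by the optimum. All our results hold however ties are broken.

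**Definition 1** An algorithm is a $(\gamma_f,\gamma_c)$-*approximation* if its cost is at most $\gamma_fF_{SOL}+\gamma_cC_{SOL}$ for every instance and every solution $SOL$. Here $F_{SOL}$ and $C_{SOL}$ are the facility and connection costs of $SOL$.

**The JMS algorithm.** Time $t$ increases from 0 until all cities are connected. An unconnected city $j$ offers $(t-c_{ij})^+$ to each unopened facility $i$. A city connected at distance $r$ offers $(r-c_{ij})^+$. There are two kinds of events.

1. When the offers to a facility reach its cost, it opens, and all cities making it a positive offer connect to it.
2. When $t$ reaches the distance from an unconnected city to an open facility, the city connects to it.

Let $\alpha_j$ be the time at which $j$ first connects. The cost of the solution is $\sum_j\alpha_j$ [7, 6].

**Algorithm $A_\delta$** [9]. Fix $\delta\ge1$. The first phase multiplies all opening costs by $\delta$ and runs the JMS algorithm. The second phase lowers this multiplier continuously to 1. It opens a facility, and reconnects the cities, whenever the resulting saving in connection cost equals the current scaled cost of that facility. The choice in [9] is $\delta=1.504$.

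**Theorem A** [9, 2]. *If the JMS algorithm is a $(\gamma_f,\gamma_c)$-approximation, then $A_\delta$ is a $\big(\gamma_f+\ln\delta,\ 1+(\gamma_c-1)/\delta\big)$-approximation.*

**Proof.** Let $F_\lambda$ and $C_\lambda$ be the unscaled costs of the current solution when the multiplier is $1/\lambda$. No facility $i$ of $SOL$ would save more than $f_i/\lambda$, so $C_\lambda\le C_{SOL}+F_{SOL}/\lambda$. The function $F_\lambda+\lambda C_\lambda$ is continuous and has derivative $C_\lambda$ between openings. At $\lambda=1/\delta$ it is at most $\gamma_fF_{SOL}+\gamma_cC_{SOL}/\delta$. Integrate up to $\lambda=1$. ∎

## 3 The trade-off curve of the JMS algorithm

### 3.1 The description of the curve

For $a>0$ and $0\le L\le1$, put
$$b=ae^L,\qquad E=\int_a^b\frac{e^{-v}}{v}\,dv,\qquad \kappa=\min(1,\,2L-E),\qquad h=\frac{1+\kappa^2}{2}. \tag{1}$$
The curve is defined by the equation
$$\ln\frac ha=2a-1+\kappa+E. \tag{2}$$

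**Lemma 1** *For each $L\in[0,1]$, equation (2) has a unique root $a=a(L)$. The root is continuous and strictly decreasing in $L$, with $a(0)=1/2$. At the root we have $b\le h$.*

**Proof.** Since $\ln(1+\kappa^2)-\kappa$ is decreasing, the left side of (2) minus its right side equals $\max(\Psi_1,\Psi_2)$, where
$$\Psi_1=\ln\frac{1+(2L-E)^2}{2a}+1-2L-2a,\qquad \Psi_2=-\ln a-E-2a .$$
We have $\partial E/\partial a\in(-1/a,0]$ and $\partial E/\partial L\in(0,1)$. The derivative of $\ln(1+x^2)$ lies in $[0,1]$ for $x\ge0$. Hence $\Psi_1$ and $\Psi_2$ are strictly decreasing in both variables. Each runs from $+\infty$ to $-\infty$ as $a$ increases. This gives existence, uniqueness, continuity and monotonicity, and substitution gives $a(0)=1/2$.

For $L<1$, the value of $\Psi_1$ at $a=(1-L)/2$ is at least $-\ln(1-L)-L\ge0$. Thus $2a(L)+L\ge1$ for all $L$. If $\kappa<1$ at the root, then (2) gives $\ln(h/b)=2a+L-1\ge0$.

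If $\kappa=1$ at the root, then $h=1$ and $\Psi_2=0$ there. At the point $a=e^{-L}$ we have $E\ge L/e$, so $\Psi_2\le 1-1/e-2/e<0$. Hence the root is smaller than $e^{-L}$, and $b<1$. ∎

Define
$$\gamma_f(L)=2a(L)+L,\qquad \gamma_c(L)=2a(L)+1 .$$

**Theorem 2** *For every $L\in[0,1]$, the JMS algorithm is a $(\gamma_f(L),\gamma_c(L))$-approximation, and it is not a $(\gamma_f(L),\gamma)$-approximation for any $\gamma<\gamma_c(L)$. Its ratio is exactly $\gamma_f(1)=\gamma_c(1)\approx1.60016$.*

By continuity, the theorem covers every facility factor in $[1,\gamma_f(1)]$. At $L=1$ we have $\kappa=h=1$, and (2) becomes the equation in the abstract. The proof occupies the rest of this section and Section 4.

### 3.2 Deriving a continuous program

Fix $N>0$. Consider a number $\varphi$ and bounded functions $\alpha,d,s$ on $[0,N]$ such that, for every $x$,
$$s\text{ is nondecreasing},\qquad \alpha(x)\le s(x)+d(x), \tag{3}$$
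$$\int_0^x\big(\alpha(x)-d(u)\big)^+du+\int_x^N\big(s(x)-2d(u)\big)^+du\le\varphi . \tag{4}$$
This is a continuous form of the factor-revealing LP of [7, 6]. Points of $[0,N]$ stand for cities, and larger points connect earlier.

**Lemma 3** *Suppose that (3) and (4) imply $\int\alpha\le\gamma_f\varphi+\gamma_c\int d$. Then the JMS algorithm is a $(\gamma_f,\gamma_c)$-approximation.*

**Proof.** Take a facility $o$ of $SOL$, of cost $f$, serving $n$ cities at distances $d_1,\dots,d_n$. Number them so that $\alpha_1\ge\dots\ge\alpha_n$, and let $s_i=\max_{l\le i}(\alpha_l-d_l)$.

Let $r_j(t)$ be the minimum of $t$ and the distance from $j$ to the facilities opened strictly before time $t$. Then $r_j(t)=t$ for $t\le\alpha_j$, and $r_j$ is nonincreasing for $t\ge\alpha_j$. Moreover,
$$\sum_j\big(r_j(t)-d_j\big)^+\le f. \tag{5}$$
Indeed, the sum is the total offer to $o$ just before time $t$, or it is zero if $o$ is already open.

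For $l\le i\le j$, the triangle inequality gives
$$\alpha_l=r_l(\alpha_l)\le r_j(\alpha_l)+d_j+d_l\le r_j(\alpha_i)+d_j+d_l .$$
So at $t=\alpha_i$, the $j$th term of (5) is at least $(s_i-2d_j)^+$ when $j\ge i$. It equals $(\alpha_i-d_j)^+$ when $j\le i$.

Give each city an interval of length $N/n$, in order. Both bounds apply to $j=i$, so the resulting step functions satisfy (3) and (4) with $\varphi=Nf/n$. Hence $\sum_j\alpha_j\le\gamma_ff+\gamma_c\sum_jd_j$. Summing over the facilities of $SOL$ proves the lemma. ∎

### 3.3 A family of solutions

In this subsection the parameters need not satisfy (1) or (2). Take any $0<\kappa\le1$, let $h=(1+\kappa^2)/2$, and take any $0<a\le h$ and $0\le b\le h$. If $a\le b$, let $L=\ln(b/a)$ and $E=\int_a^be^{-v}dv/v$. Otherwise let $L=E=0$. Put
$$Z=\kappa e^{-b},\qquad U(v)=\frac{h-(\kappa e^{-v}-Z)^+}{v},\qquad W(v)=\begin{cases}\kappa e^{-v}&v<b,\\0&v\ge b.\end{cases}$$
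The numerator of $U$ is concave, is positive at 0, and has derivative $W$. Therefore $U$ is strictly decreasing, and
$$-v\,U'(v)=U(v)-W(v)\qquad(v\ne b). \tag{6}$$
Note that $U(h)=1$. Let $N=U(a)$. The *profile* with parameters $(a,b,\kappa)$ has $s\equiv1$ and the following values of $d$ and $\alpha$.

| range | position $u$ | $d(u)$ | $\alpha(u)$ |
|---|---|---|---|
| last | $0\le u\le Z$ | $\frac12+b$ | $1+d(u)$ |
| late | $u=\kappa e^{-w}$, $\ 0\le w<b$ | $\frac12+w$ | $1+d(u)$ |
| middle | $\kappa<u\le1$ | $\kappa^2/(2u^2)$ | $1+d(u)$ |
| early | $u=U(v)$, $\ a\le v<h$ | $\frac12$ | $\frac12+v$ |

The function $\alpha$ is continuous and nonincreasing, and (3) holds. Write
$$J=\int_0^N\alpha,\qquad C=\int_0^Nd,\qquad F=(1-\kappa)^2+Z .$$

**Lemma 4** *For a profile, the left side of (4) equals $F$ for all $x\in[Z,N]$, and*
$$C=\frac N2-\frac{(1-\kappa)^2}{2}+\kappa-Z,\qquad J-C=1+aN-h+h\ln\frac ha-\kappa E+ZL. \tag{7}$$
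*If the parameters satisfy (1) and (2), then $J=\gamma_f(L)F+\gamma_c(L)C$.*

**Proof.** Let $G(x)$ be the left side of (4). We have $G(Z)=Z+\int_\kappa^1(1-\kappa^2/u^2)\,du=F$.

For $Z<x<1$ we have $\alpha(x)\ge\frac12+h\ge d(u)$ for every $u$. Hence
$$G'(x)=x\,d'(x)+1-\big(1-2d(x)\big)^+,$$
which vanishes on both the late and the middle range. For an early point $x=U(v)$, the points $u<x$ with $d(u)<\alpha(x)$ have measure $U(v)-W(v)$. So $dG/dv=U-W+vU'$, which is zero by (6). Since $G$ is continuous, it is constant on $[Z,N]$.

The integral of $d-\frac12$ is $-(1-\kappa)^2/2$ over the middle range and $\kappa-Z$ over $[0,\kappa]$. This gives $C$. Next,
$$J-C=1-\int_a^hvU'(v)\,dv=1+aN-h+\int_a^hU(v)\,dv ,$$
and the last integral is $h\ln(h/a)-\kappa E+ZL$.

Finally, assume (1) and (2). Using (7) and $h-\kappa=(1-\kappa)^2/2$, we get
$$J-C=aN+ZL+2ah+(1-\kappa)^2\,\frac{\kappa+E}{2},$$
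$$(2a+L)F+2aC=aN+ZL+2ah+(1-\kappa)^2L .$$
These are equal, because either $\kappa=1$ or $\kappa+E=2L$. ∎

### 3.4 Analyzing the program

Fix $L\in(0,1]$, let $a=a(L)$, and take the other parameters from (1). By Lemma 1 they define a profile. We use its number $N$ and its four ranges, and abbreviate $\gamma_f=2a+L$ and $\gamma_c=2a+1$.

**Lemma 5** *Every solution of (3) and (4) satisfies $\int\alpha\le\gamma_f\varphi+\gamma_c\int d$.*

**Proof.** *The multipliers.* For $0\le w\le b$, let $E(w)=\int_{\max(w,a)}^be^{-v}dv/v$. Define $\theta$ and $\ell$ by the following table, and let $\eta(x)=1-\theta(x)(x-\ell(x))$.

| range of $x$ | $\theta(x)$ | $\ell(x)$ | $\eta(x)$ |
|---|---|---|---|
| last | $0$ | $0$ | $1$ |
| late, $x=\kappa e^{-w}$ | $e^wE(w)/x$ | $0$ | $1-e^wE(w)$ |
| middle | $1$ | $0$ | $1-x$ |
| early, $x=U(v)$ | $1/(U(v)-W(v))$ | $W(v)$ | $0$ |

Both $\theta$ and $\eta$ are nonnegative, since $e^wE(w)\le L\le1$.

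Let $T(x)=\int_0^x\theta$. On the late range, exchanging the order of integration gives
$$T(\kappa e^{-w})=\int_w^be^{y}E(y)\,dy=\ln\frac{b}{\max(w,a)}-e^wE(w). \tag{8}$$
In particular $T(\kappa)=L-E$. On the early range, (6) gives $\theta(x)\,|dx|=dv/v$. By (2), therefore,
$$T(N)=(L-E)+(1-\kappa)+\ln\frac ha=\gamma_f,\qquad T(U(v))=\gamma_f-\ln\frac va .$$

For an early point $u=U(v)$, let $\Delta(u)=\frac12\big(\gamma_c-\ln(v/a)\big)$. This is nonnegative, since $\ln(h/a)\le\gamma_f\le\gamma_c$. Using (2) again,
$$T(u)-\Delta(u)=\frac{2L-E-\kappa}{2}+\frac12\ln\frac hv\ \ge\ 0. \tag{9}$$
Let $S(x)$ consist of the middle points $u>x$, together with the early points $u>x$ for which $T(x)\ge T(u)-\Delta(u)$. The $\theta$-weight of the set $\{x:u\in S(x)\}$ is $T(u)$ for a middle point $u$. By (9), it is $\Delta(u)$ for an early point $u$.

*Combining the constraints.* Restrict the two integrals in (4) to $[\ell(x),x]$ and $S(x)$, and drop the positive parts. This gives
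$$(x-\ell(x))\,\alpha(x)\le\varphi+\int_{\ell(x)}^xd+2\int_{S(x)}d-|S(x)|\,s(x).$$
Multiply by $\theta(x)$, add $\eta(x)$ times the inequality in (3), and integrate over $x$. We obtain
$$\int\alpha\le\gamma_f\varphi+\int\lambda\,d+\int\mu\,s,\qquad\text{where }\ \mu(x)=\eta(x)-\theta(x)|S(x)|, \tag{10}$$
and $\lambda(u)$ is the total coefficient of $d(u)$.

*The coefficients of $d$.* We check that $\lambda\equiv\gamma_c$.

- For an early point $u=U(v)$, we have $\lambda=\ln(v/a)+2\Delta(u)=\gamma_c$.
- If there are middle points, then $\kappa=2L-E$. For such a point $T(u)=L-E+u-\kappa=u-L$, so $\lambda=(\gamma_f-T(u))+2T(u)+(1-u)=\gamma_c$.
- A late point $u=\kappa e^{-w}$ lies in $[\ell(x),x]$ for every $x>u$, except the early points $x=U(v)$ with $v<w$. By (8),
$$\lambda=\gamma_f-T(u)-\ln\frac{\max(w,a)}{a}+1-e^wE(w)=\gamma_f-L+1=\gamma_c .$$
- For a last point the exceptions are the early points with $v<b$, so again $\lambda=\gamma_f-L+1$.

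*The coefficients of $s$.* On the profile, with $\varphi=F$, every inequality used with a positive multiplier is tight. Indeed, the terms kept from (4) are nonnegative, and the positive parts omitted are zero. So (10) holds with equality and with $s\equiv1$. Comparison with Lemma 4 shows that $\int_0^N\mu=0$.

Let $M(x)=\int_0^x\mu$. Since $s$ is nondecreasing and $M(0)=M(N)=0$, integration by parts gives $\int\mu s\le0$ provided $M\ge0$. It remains to prove this.

On the early range $\eta=0$. On the middle range $\theta|S(x)|\ge1-x=\eta$. Hence $\mu\le0$ on $[\kappa,N]$, and $M\ge M(N)=0$ there. On $[0,Z]$ we have $\mu=1$. Since $\eta\ge0$, the late range is settled once we show
$$\int_Z^\kappa\theta(x)\,|S(x)|\,dx\le Z. \tag{11}$$

If there are middle points, then $T(\kappa)=(\kappa-E)/2\le\kappa/2$. So they contribute at most $(1-\kappa)\kappa/2$ to this integral. By (9) and $U(v)\le h/v$, an early point $u=U(v)$ contributes
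$$\big(T(\kappa)-T(u)+\Delta(u)\big)^+=\frac12\Big(\kappa-E-\ln\frac hv\Big)^+\le\frac12(\kappa-\ln u)^+ .$$
The integral of the last expression over $u\ge1$ is $(e^\kappa-1-\kappa)/2\le(e-2)\kappa^2/2$. Thus the left side of (11) is at most
$$\kappa\left[(1-\kappa)\cdot\frac12+\kappa\cdot\frac{e-2}{2}\right].$$
The function $e^{-(1+\kappa^2)/2}$ is concave on $[0,1]$. Its end values are $e^{-1/2}>\frac12$ and $e^{-1}>\frac{e-2}2$. Hence the bracket is at most $e^{-h}\le e^{-b}$, which proves (11). ∎

## 4 The tight instances

We now turn a profile into an instance. Each city receives a facility of its own, and the last cities keep theirs in reserve for the second phase. The reserved facilities have harmonically increasing costs, as in the standard bad example for greedy set cover.

**Lemma 6** *Take any profile and any $\delta\ge1$ with $\delta(1-\kappa)^2<F$. For arbitrarily small $\epsilon>0$ there is an instance, on a tree metric, with the following properties.*

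1. *Some solution has facility cost $F/(\delta\epsilon)+O(1)$ and connection cost $C/\epsilon+O(1)$.*
2. *Algorithm $A_\delta$ pays $\dfrac1\epsilon\Big(C+\dfrac{J-C+F\ln\delta}{\delta}\Big)+O(1)$.*

*The $O(1)$ terms are bounded independently of $\epsilon$. In particular, the ratio of $A_\delta$ is at least*
$$R(\delta)=\frac{\delta C+(J-C)+F\ln\delta}{\delta C+F}.$$

**Proof.** Let $r(u)=1+d(u)$ on the last range, and $r(u)=\max(d(u),1-d(u))$ elsewhere. Then $\int(r-d)=F$. Also $r=\alpha$ on the last range, and $r<\alpha$ elsewhere.

For $t\ge0$, let $g_t(u)=(t-d(u))^+$ if $t<\alpha(u)$, and $g_t(u)=r(u)-d(u)$ otherwise. By Lemma 4, $\int g_t=F$ for $t\ge\alpha(N)$. For smaller $t$ the integral is at most $F$.

Let $\epsilon=N/n$ for a large integer $n$, and create a city $j$ for each point $u_j=(j-\frac12)\epsilon$, $1\le j\le n$. Write $d_j,r_j,\bar\alpha_j$ for the values of $d,r,\alpha$ at $u_j$. The functions $g_t$ have uniformly bounded variation. So there is a constant $K\ge0$ with $\sum_jg_t(u_j)\le F/\epsilon+K$ for all $t$ and $\epsilon$. Put $\Phi=F/\epsilon+K+2$.

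The tree is rooted at a facility $o$ of cost $f_o=\Phi/\delta$. A facility of cost zero is attached to $o$ by an edge of length 1. City $j$ is attached to $o$ by an edge of length $d_j$, and a private facility is attached to each city as follows.

- If $j$ is not a last city, its facility is at distance $r_j$ and costs $(1-\epsilon)(\bar\alpha_j-r_j)/\delta$.
- If $j$ is the $i$th last city, its facility is at distance $d_j$ and costs $f_o/(\Phi-i)$.

Opening only $o$ gives the first property.

Every private facility is at distance at least 1 from $o$. So for city $j$, no other city's facility is nearer than the free one, which is at distance $1+d_j$. Hence $j$ makes positive offers only to $o$ and to its own facility.

*The first phase.* Suppose $o$ has not opened. A city that is not last opens its own facility shortly before time $\bar\alpha_j\le1+d_j$. A last city connects at time and distance $1+d_j$. It offers at most 1 to its own facility, whose scaled cost $\Phi/(\Phi-i)$ exceeds 1.

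At every time $t$, city $j$ therefore offers at most $g_t(u_j)$ to $o$. The total is at most $\Phi-2$, so $o$ never opens. The phase ends with connection cost $(C+F)/\epsilon+O(1)$ and unscaled facility cost $(J-C-F)/(\delta\epsilon)+O(1)$.

*The second phase.* The facility of the $i$th last city would save 1, so it opens when the multiplier reaches $t_i=(\Phi-i)/f_o$. Each such opening lowers the saving available from $o$ by 1. After $i-1$ openings, that saving is at most $\Phi-1-i<t_if_o$. Thus $o$ stays closed as long as unopened facilities of last cities remain.

The multiplier reaches 1 after $\Phi-f_o+O(1)=F(1-1/\delta)/\epsilon+O(1)$ openings. The hypothesis on $\delta$ says that $F(1-1/\delta)<Z$, so for small $\epsilon$ the last cities do not run out. These openings cost
$$\sum_{i\le\Phi-f_o}\frac{f_o}{\Phi-i}=f_o\ln\delta+O(1),$$
and they leave a connection cost of $(C+F/\delta)/\epsilon+O(1)$. Adding the facility cost of the first phase gives the second property. ∎

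**Proof of Theorem 2.** Let $L>0$. The upper bound follows from Lemmas 3 and 5. For the lower bound, apply Lemma 6 with $\delta=1$ to the profile given by (1) and (2). Up to the common factor $1/\epsilon$ and lower-order terms, the algorithm pays $J=\gamma_f(L)F+\gamma_c(L)C$, against a solution with costs $F$ and $C>0$. So $\gamma_c(L)$ cannot be lowered. At $L=1$ the two factors agree, which gives the ratio. The case $L=0$ follows by letting $L$ tend to 0. ∎

## 5 The algorithm with cost scaling

**Theorem 7** *For $1\le\delta\le1.54$, the ratio of $A_\delta$ is exactly*
$$\rho(\delta)=1+\frac{2a(L)}{\delta},$$
*where $L\in[0,1]$ is the unique solution of*
$$2a(L)+L+\ln\delta=1+\frac{2a(L)}{\delta}. \tag{12}$$

**Proof.** The function $\gamma_c(L)$ is strictly decreasing, and each pair in Theorem 2 is optimal. So $\gamma_f(L)$ is strictly increasing. The left side of (12) minus its right side is therefore strictly increasing in $L$. It is nonnegative at $L=1$. It is negative at $L=0.28$, because $a(0.28)<0.4001$ and $\delta\le1.54$. Hence (12) has a unique solution, and it satisfies $L>0.28$.

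By Theorems A and 2, the ratio is at most $\rho(\delta)$. For the profile given by (1) and (2), Lemma 4 yields
$$R(\delta)=\frac{(\gamma_f(L)+\ln\delta)\,F+(1+2a/\delta)\,\delta C}{F+\delta C}=\rho(\delta).$$

It remains to check the hypothesis of Lemma 6, namely $(\delta-1)(1-\kappa)^2<\kappa e^{-b}$. The quantity
$$2L-E=L+\int_0^L\big(1-e^{-ae^y}\big)\,dy$$
increases with both $a$ and $L$. It exceeds $0.38$ at $(a,L)=(0.39,0.28)$ and at $(0.3,0.32)$. Since $a(0.32)>0.39$ and $a(1)>0.3$, we get $\kappa>0.38$ whenever $L\ge0.28$. The function $\kappa e^{-(1+\kappa^2)/2}$ is increasing on $[0,1]$, so
$$\kappa e^{-b}\ge\kappa e^{-h}>0.214>0.54\cdot0.62^2\ge(\delta-1)(1-\kappa)^2 .\qquad∎$$

For the value used in [9], we get $\rho(1.504)\approx1.51644$. Let $\rho^*$ be the minimum of $\rho$ on $[1,1.54]$. For larger $\delta$ the extremal profile may violate the hypothesis of Lemma 6. Other profiles show that nothing is gained there.

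**Theorem 8** *The minimum ratio of $A_\delta$ over all fixed $\delta\ge1$ is $\rho^*$, and $1.5162<\rho^*<1.5165$.*

**Proof.** Apply Theorems A and 2 with $L=0.32$ and $\delta=1.5138$. Since $a(0.32)<0.39087$, both factors are below $1.5165$. Hence $\rho^*<1.5165$.

For a fixed profile and a fixed number $q$, the inequality $R(\delta)>q$ says that a concave function of $\delta$ is positive. It therefore holds on an interval if it holds at both ends. By Lemma 6 and Table 3 in the Appendix, the ratio exceeds $1.5162$ for $\delta\in[1,1.54]$, and it exceeds $1.5166$ for $\delta\in[1.54,2.1]$.

For $\delta\ge2.1$, take one city and two facilities. The first is at distance 0 and costs 1. The second is at distance 1 and costs $1-1/\delta-\epsilon$. The first phase opens the second facility, and the second phase cannot reduce the total cost. Thus the ratio is at least $2-1/\delta>1.52$. ∎

Numerical minimization gives $\rho^*\approx1.51637$, near $\delta=1.515$.

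## 6 Conclusion

We have found the exact trade-off of the JMS algorithm for facility factors up to its ratio, and the exact ratio of its scaled version at the best fixed parameter. The scaling analysis of [9] loses nothing for $\delta\le1.54$.

Three questions remain. We have not determined the trade-off for facility factors above $\gamma_f(1)$, or the exact ratio of $A_\delta$ for $\delta>1.54$. Our instances also depend on $\delta$, so they leave open the ratio obtained by trying every $\delta$ and keeping the cheapest solution. Varying a scaling parameter was the key to the improvement in [8], and it may help here as well.

## A Numerical values

The only non-elementary quantity is $E$. It is evaluated from the alternating series
$$E=L+\sum_{m\ge1}\frac{(-1)^m\,(b^m-a^m)}{m\cdot m!}.$$
By the monotonicity in Lemma 1, the sign of the difference between the two sides of (2) certifies the enclosures
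$$0.4000<a(0.28)<0.4001,$$
$$0.39085<a(0.32)<0.39087,$$
$$0.30007<a(1)<0.30009 .$$

| $L$ | 0 | 0.1 | 0.28 | 0.32 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| $\gamma_f(L)$ | 1 | 1.0115 | 1.0801 | 1.1017 | 1.2173 | 1.6002 |
| $\gamma_c(L)$ | 2 | 1.9115 | 1.8001 | 1.7817 | 1.7173 | 1.6002 |

Table 2: Points on the trade-off curve

Table 3 is computed from (7). The columns $J-C$, $F$ and $C$ are rounded, and the last two columns are strict lower bounds. In each row $F/(1-\kappa)^2$ exceeds the right end of the interval, as Lemma 6 requires.

| interval for $\delta$ | $(a,b,\kappa)$ | $J-C$ | $F$ | $C$ | $F/(1-\kappa)^2$ | $R$ at the two ends |
|---|---|---|---|---|---|---|
| [1, 1.46] | (0.37, 0.57, 0.60) | 1.32186 | 0.49932 | 0.99808 | 3.120 | 1.5493, 1.5169 |
| [1.46, 1.54] | (0.39, 0.54, 0.44) | 1.20545 | 0.57001 | 0.73872 | 1.817 | 1.5162, 1.5162 |
| [1.54, 1.65] | (0.40, 0.53, 0.40) | 1.17811 | 0.59544 | 0.66870 | 1.653 | 1.5166, 1.5184 |
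| [1.65, 1.74] | (0.43, 0.40, 0.40) | 1.17356 | 0.62813 | 0.62629 | 1.744 | 1.5175, 1.5200 |
| [1.74, 1.90] | (0.45, 0.20, 0.40) | 1.14719 | 0.68749 | 0.53695 | 1.909 | 1.5182, 1.5275 |
| [1.90, 2.10] | (0.45, 0, 0.40) | 1.14719 | 0.76000 | 0.46444 | 2.111 | 1.5327, 1.5480 |

Table 3: The profiles used in the proof of Theorem 8
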